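\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{mech}{Mechanism}
\newtheorem{attack}{Attack}

\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Implementing Pure Differential Privacy\\ When Every Instruction Leaks Noisily}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exact arithmetic gives an implementation of a differentially private mechanism the right output distribution. It does not stop the machine from revealing the operands of that arithmetic through latency or power consumption. We show that pure Differential Privacy (DP) can survive noisy leakage from every instruction, however strong the leakage is, provided that its likelihood ratios are bounded.

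We let an adversary measure each instruction of a straight-line program once, through an adaptively chosen channel that sees all of its operands and has likelihood ratios at most $e^\lambda$. For every finite $\lambda$, we compile any $\varepsilon$-DP circuit of size $s$ into a program with exactly the same output distribution, for which the output and all the measurements together are $(\varepsilon+\gamma)$-DP with $\delta=0$. The program uses words of $O(1+\lambda)$ bits and $O_\lambda(s\log^2(s/\gamma))$ instructions. We assume fair coins, and that records arrive in a randomized encoding prepared without leakage. No part of the program is leak-free. As an application, we obtain an exact base-2 exponential mechanism that remains purely private in this model.

Pure DP requires a bound on every sequence of measurements, including exponentially unlikely ones. We write the probability of such a sequence as a partition function. One layer of encoding makes its interactions weak, and a second makes its low-order terms independent of the data. A zero-free region then controls the remaining terms.
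\end{abstract}

\section{Introduction}
Differential Privacy \cite{DMNS} promises that an adversary's observations are almost equally likely whatever one individual's record contains. A proof of privacy usually takes those observations to be the output of an ideal mechanism. An adversary facing a real computer sees the output of a program, together with the physical effects of running it.

The first of these gaps has good solutions. After Mironov showed that rounding breaks the Laplace mechanism \cite{Mironov}, exact discrete mechanisms were developed \cite{BV}. Ilvento showed that the exponential mechanism of \cite{MT} can be implemented exactly by working in base $2$ \cite{Ilvento}. She also mitigates a timing channel in the control flow of her sampler, and leaves open the channel created by the arithmetic operations themselves. That channel has been used against DP systems, because the time taken by a multiplication can depend on its operands \cite{Andrysco}.

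Padding the total running time does not help against an adversary who can measure individual instructions. Such measurements are noisy, so it is natural to model each one as a $\lambda$-DP release of the operands, where $\lambda$ is set by the hardware and may be large. Composition then bounds the privacy loss by $\lambda$ times the number of instructions. For an ordinary implementation the loss really can grow linearly with the length of the program.

We show that the loss can instead be made as small as desired. For every finite $\lambda$ there is a word size $w=O(1+\lambda)$ at which any circuit can be run, with polylogarithmic overhead, so that all the measurements together cost only $\gamma$ in pure DP (Theorem~\ref{thm:main}). The word size depends on neither the circuit nor $\gamma$, and $\lambda$ may be a constant fraction of $w$. For comparison, once $\lambda$ is a large multiple of $w$, a channel can report the operands in full with probability close to $1$. Our program leaks while it draws random words, while it refreshes encodings, and while it decodes its answer. Only the initial encoding of the records is trusted. Some such assumption is needed, as one instruction reading an unencoded record can already cost $\lambda$.

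\subsection{Differential Privacy Preliminaries}
A mechanism $\M$ is $(\varepsilon,\delta)$-DP if $\Pr[\M(d)\in S]\le e^\varepsilon\Pr[\M(d')\in S]+\delta$ for every set $S$ and all databases $d,d'$ differing in one record. It is $\varepsilon$-DP, or \emph{purely} private, if $\delta=0$. Mechanisms are given as Boolean circuits with fair coins, and the size $s\ge2$ counts inputs and outputs as well as gates. Constants hidden by $O(\cdot)$ are absolute, and $[n]=\{1,\dots,n\}$.

\begin{definition}[Programs]
Let $q=2^w$, and identify $w$-bit words with the field $\F$ of order $q$. A \emph{program} is a fixed sequence of instructions. Each instruction draws a uniform word, loads a constant, or applies addition, multiplication or inversion (with $0^{-1}=0$) to input words or earlier results. Designated results form the output. The \emph{view} of an instruction consists of its operands and its result.
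\end{definition}

\begin{definition}[Observers]
A channel $Q$ is \emph{$\lambda$-bounded} if $Q(a\mid v)\le e^\lambda Q(a\mid v')$ for all answers $a$ and all views $v,v'$. A \emph{$\lambda$-observer} receives the output of the program and then visits its instructions in any order, each at most once. At each visit it selects a $\lambda$-bounded channel and receives a fresh sample from that channel applied to the view. Its choices may depend on everything it has seen, and its computation is unrestricted. The sequence of answers is the \emph{trace}.
\end{definition}

For example, suppose that the latency of an instruction is an arbitrary integer function of its operands with range of width $D$, and is measured with independent discrete Laplace jitter of scale $\sigma$. This channel is $(D/\sigma)$-bounded. We take answers to be discrete. We also take observers to be deterministic, since we can condition on their coins.

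\subsubsection*{Related work}
Four lines of work are close to ours. First, timing channels in DP are studied in \cite{AR,BDNT,RV}. These works protect the running time of a whole program rather than a separate measurement of each operation.

Second, masking protects a circuit by computing on secret shares \cite{ISW}, and has been analyzed under noisy leakage \cite{PR,DDF}. A $\lambda$-bounded channel can be simulated from a probe that reveals the view with probability $1-e^{-\lambda}$. The compilers for random probing \cite{Ajtai,ADF,AIS} therefore apply when $\lambda$ is small. Ananth, Ishai and Sahai \cite{AIS} tolerate any probing probability below $1$ by using large gates, but each wire must be probed separately, whereas a latency depends on the operands jointly. These compilers bound statistical distance, which yields $\delta>0$. Dziembowski, Faust and Sk\'orski \cite{DFS} amplify small amounts of noise for a single encoding.

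Third, Prest, Goudarzi, Martinelli and Passel\`egue \cite{PGMP} measure noise by a pointwise ratio and prove multiplicative bounds for masking. This is the closest earlier guarantee to ours in form. That analysis concerns weak leakage and uses leak-free refreshing.

Finally, Goldwasser and Rothblum \cite{GR}, and recently Dziembowski and Faust \cite{DF26}, give compilers without leak-free internal components in which each component leaks a bounded number of bits. They allow noiseless leakage, which we do not. Their guarantees are statistical, and their components grow as the error shrinks. With $N$ components, an error far below $e^{-\lambda N}$ would imply a pointwise bound, but the size of each component would then have to grow at least in proportion to $N$.

To our knowledge, no earlier general compiler was shown to preserve pure DP with constant-size instructions and no leak-free component, even for a small constant $\lambda$.

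\section{Subverting Exact Implementations}
We first recall the mechanism of \cite{Ilvento}.

\begin{mech}[Base-2 exponential mechanism]\label{mech:exp}
Let $O$ be a finite set of outcomes, let $u(d,o)\in\{0,\dots,u_{\max}\}$ have sensitivity at most $1$, and let $2^{-\eta}<1$ be a dyadic rational. Output $o$ with probability proportional to $2^{-\eta u(d,o)}$. This mechanism is $\varepsilon$-DP for $\varepsilon=2\eta\ln2$.
\end{mech}

Both attacks below use randomized response, the $\lambda$-bounded channel that reports a chosen bit of the view correctly with probability $e^\lambda/(1+e^\lambda)$.

\begin{attack}[Repeated operands]
Let $x$ be a bit of Alice's record. The analyst takes $O=[k]$ and $u(d,o)=x$ for every $o$. The output is uniform and reveals nothing. However, an implementation that processes each utility has at least $k$ instructions with $x$ as an operand. The observer applies randomized response to each and takes the majority. The privacy loss is $k\lambda$ whatever the value of $\eta$, and by Hoeffding's inequality the majority is wrong with probability at most $\exp(-k\tanh^2(\lambda/2)/2)$.
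\end{attack}

Masking is the natural defense. The next attack shows why its usual guarantee does not settle the question.

\begin{attack}[Rare exposure]
Suppose that $k$ instructions all handle the bit $zx$, where $z$ is an independent bit that equals $1$ with probability $2^{-\kappa}$. Their views for $x=0$ and $x=1$ have statistical distance $2^{-\kappa}$. Yet the event that all $k$ randomized responses equal $1$ is at least $2^{-\kappa}e^{k\lambda}$ times more likely when $x=1$.
\end{attack}

For an ordinary output, a very small $\delta$ can be removed by occasionally answering at random. A program cannot overwrite its trace in this way. Nor can it make the trace perfectly independent of the data.

\begin{proposition}\label{prop:lower}
Fix $w$ and $\lambda>0$. Suppose that a program computes the AND of two independently encoded bits without error, and that for every $\lambda$-observer the traces on $(0,0)$ and $(1,0)$ have likelihood ratios at most $e^\gamma$. Then $\gamma>0$, and the program has $\Omega_{w,\lambda}(\log(1/\gamma))$ instructions.
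\end{proposition}
\begin{proof}
Consider the channel that reports the view with probability $\rho$ and a uniformly random view otherwise. It is $\lambda$-bounded for some $\rho=\rho(w,\lambda)>0$, and as a linear map it has an inverse of $\ell_1$ norm at most $2/\rho$. Apply it to all $N$ instructions. The words that the program reads from the first encoding determine the first bit, so the views on the two inputs have disjoint supports. The traces have statistical distance at most $\gamma$. Hence $1\le(2/\rho)^N\gamma$.
\end{proof}

\section{Implementing Any Circuit on a Leaking Machine}
Our main result says that, once the output is known, the trace carries almost no further information in the sense of pure DP.

\begin{theorem}\label{thm:main}
There is an absolute constant $c$ with the following property. Let $\lambda\ge0$, $w\ge c(1+\lambda)$ and $0<\gamma<1$. Every randomized circuit $\M$ of size $s$ can be compiled into a program on $w$-bit words with at most
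\[ c\,e^{c\lambda}\,s\,\bigl(w+\log(s/\gamma)\bigr)^2 \]
instructions, together with a randomized encoding of single bits. If each bit of the database $d$ is encoded independently and without leakage, then:
\begin{enumerate}
\item The output of the program has exactly the distribution of $\M(d)$.
\item For every $\lambda$-observer, any two databases $d,d'$, every output $o$ that is possible for both, and every trace $t$,
\[ \Pr[t\mid d,o]\le e^\gamma\Pr[t\mid d',o]. \]
\end{enumerate}
If $\lambda\le1/c$, both conclusions also hold with $w=1$ and $O(s\log^2(s/\gamma))$ instructions.
\end{theorem}

\begin{corollary}\label{cor:dp}
In the setting of Theorem~\ref{thm:main}, if $\M$ is $(\varepsilon,\delta)$-DP, then the output and the trace together are $(\varepsilon+\gamma,\delta)$-DP. In particular, pure DP is preserved.
\end{corollary}
\begin{proof}
Fix an event, and let $f_d(o)$ be its probability given $d$ and $o$. If $o$ is impossible for $d$, put $f_d(o)=0$. For adjacent $d,d'$ we have $\E f_d(\M(d))\le e^\varepsilon\E f_d(\M(d'))+\delta\le e^{\varepsilon+\gamma}\E f_{d'}(\M(d'))+\delta$.
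\end{proof}

The proof has three ingredients.
\begin{enumerate}
\item A comparison lemma: a product of weak, local random factors is determined up to a small \emph{relative} error by its low-order moments.
\item Local secret sharing: a masked circuit in which small sets of values reveal nothing, and each value depends on only a constant number of independent variables.
\item Weakening the leakage: an encoding of that circuit under which $\lambda$-bounded leakage acts as a product of weak, local factors.
\end{enumerate}

\subsection{From moments to likelihood ratios}
Fix an observer, an output $o$ and a trace $t$ that the observer can produce from $o$. These determine the channel used at every visit. Given the views $v_1,v_2,\dots$ of a run with output $o$, the probability of $t$ is therefore a constant multiple of
\begin{equation}\label{eq:weight}
W=\prod_i g_i(v_i),\qquad 1\le g_i\le e^\lambda,
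\end{equation}
where the constant and the functions $g_i$ do not depend on the database. We call $W$ the \emph{weight} of the run. Adaptivity plays no further role, and our task is to compare expected weights.

A \emph{dependency graph} for random variables $Y_1,\dots,Y_N$ is a graph on $[N]$ such that any two disjoint sets of variables with no edge between them are independent.

\begin{lemma}\label{lem:moments}
Let $\Delta\ge2$ and $\rho_0=1/(3\Delta^22^{\Delta+1})$. Suppose that $(Y_j)_{j\in[N]}$ and $(Y'_j)_{j\in[N]}$ each have a dependency graph of degree at most $\Delta$, and that $|Y_j|,|Y'_j|\le\rho\le\rho_0/2$. If $\E\prod_{j\in S}Y_j=\E\prod_{j\in S}Y'_j$ whenever $|S|<k$, then
\[ \Bigl|\ln\E\prod_j(1+Y_j)-\ln\E\prod_j(1+Y'_j)\Bigr|\le4N(\rho/\rho_0)^k. \]
\end{lemma}
The proof is in the appendix. It combines a standard zero-freeness argument for polymer systems \cite{GK} with Barvinok's interpolation method \cite{Barvinok}.

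\subsection{Local secret sharing}\label{sec:outer}
First rewrite $\M$ as a \emph{plain circuit} over $\F$, with input, random, constant, addition, multiplication and output gates, and fan-out at most two. Bits are the elements $0$ and $1$. A coin is computed as $r+r^2+\dots+r^{2^{w-1}}$ for uniform $r\in\F$, which is a fair bit. The plain circuit has size $O(sw)$. An \emph{execution} $\tau$ lists the values of its gates in one run.

A \emph{sharing} of $a$ is a tuple $(a_1,\dots,a_n)$ with sum $a$. Its \emph{potentials} are the sums $A_i=a_1+\dots+a_i$, so that $A_0=0$ and $A_n=a$. To \emph{reshare}, draw uniform masks $r_1,\dots,r_{n-1}$, put $r_0=r_n=0$, and replace $a_i$ by $(a_i+r_{i-1})+r_i$. As the characteristic is two, this adds $r_i$ to $A_i$.

We build a \emph{shared circuit} that holds one sharing for each plain value. An input arrives as a uniformly random sharing. A random gate draws $n$ uniform shares. A constant $a$ becomes $(0,\dots,0,a)$. An addition adds corresponding shares and then reshares. An output gate computes $A_1,\dots,A_n$ in turn and outputs $A_n$.

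Multiplication takes more care. The usual method \cite{ISW} uses each share $n$ times, which would make $\Delta$ grow with $n$. We instead work on the grid $\{0,\dots,n\}^2$, with the first coordinate horizontal.

To multiply $a$ and $b$, reshare each of them $n$ times in succession, numbering the incoming sharings $0$. Let $A_{ij}$ be potential $i$ of sharing $j$ of $a$, and let $B_{ij}$ be potential $j$ of sharing $i$ of $b$. For an edge of the grid, let $\partial A$ be the sum of $A$ over its two ends, and define $\partial B$ likewise. Each $\partial A$ and $\partial B$ is a share or a mask, so the circuit has it without computing any potential.

Now assign a value $\theta$ to every edge. Set $\theta=0$ on the bottom, left and right boundaries, and draw $\theta$ uniformly on the other vertical edges. Going up row by row, compute for each cell
\begin{equation}\label{eq:cell}
\theta_{\rm top}=\theta_{\rm bottom}+\theta_{\rm left}+\theta_{\rm right}
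+\partial A_{\rm bottom}\,\partial B_{\rm right}+\partial A_{\rm left}\,\partial B_{\rm top}.
\end{equation}
The $n$ values on the top boundary are the outgoing sharing. The last two terms in \eqref{eq:cell} form the classical cup product, and the boundary conditions are those of the planar surface code \cite{BK}. A general connection between quantum fault tolerance and leakage is developed in \cite{LRR}.

Every value is used $O(1)$ times. We insert copy gates so that the shared circuit has fan-out at most two. Its size is $O(swn^2)$.

\begin{lemma}\label{lem:outer}
The shared circuit computes sharings of the values of the plain circuit. Moreover:
\begin{enumerate}
\item Conditioned on an execution $\tau$, its values are functions of independent uniform variables. Each value depends on $O(1)$ variables and each variable affects $O(1)$ values, in a pattern that does not depend on $\tau$.
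\item If $\tau$ and $\tau'$ have the same output, then the values of any set of fewer than $n/2$ gates have the same joint distribution given $\tau$ as given $\tau'$.
\end{enumerate}
\end{lemma}
We prove Lemma~\ref{lem:outer} in the appendix. Together with Lemma~\ref{lem:moments}, it already handles small $\lambda$.

\subsection{Weakening the leakage}\label{sec:inner}
For large $\lambda$, the factors in \eqref{eq:weight} are far from $1$. We therefore encode each value of the shared circuit again, as an inner product. Let $V=\F^{10}\setminus\{0\}$ and
\[ \Omega_y=\{(L,R)\in V\times V:\ \ip LR=y\}. \]
A matrix $M\in\GL_{10}(\F)$ acts by $M\cdot(L,R)=(ML,M^{-\top}R)$, and this action is transitive on each $\Omega_y$ (Lemma~\ref{lem:orbit}). To \emph{refresh} a pair is to apply a fresh random matrix to it. Computing on inner-product encodings, with tensor products for multiplication, comes from \cite{DF12}, and matrices are used for refreshing in \cite{GR,DF26}. Our contribution in this layer is the pointwise analysis.

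\subsubsection*{Drawing a matrix}
Draw uniform lower and upper unitriangular matrices, and place between them a diagonal matrix with independent entries $x+1+xx^{-1}$ for uniform $x$. This expression replaces $0$ by $1$ and fixes every other word. The product determines its three factors. Its density $p$ relative to the uniform distribution on $\GL_{10}(\F)$ therefore satisfies $\|p\|_\infty=O(1)$ and $\|p-1\|_1=O(1/q)$.

Let $M$ be the product of two independent such matrices. Its density differs from $1$ by at most $\|p-1\|_1\|p-1\|_\infty=O(1/q)$, and so lies in $[1/2,2]$ for large $q$. Both $M$ and $M^{-\top}$ take $O(1)$ instructions to compute.

\subsubsection*{Gadgets}
A \emph{short form} of $y$ is a pair in $\F^3\times\F^3$ with inner product $y$ whose left vector ends in $1$. To \emph{pad} a pair of length at most nine, extend both vectors with zeros to length nine, and then append $0$ on the left and $1$ on the right. Each gate of the shared circuit becomes a gadget of $O(1)$ instructions.
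\begin{itemize}
\item An \emph{input} gadget receives a uniformly random short form of its value and pads it. The encoding of one database bit thus consists of $n$ short forms.
\item A \emph{random} gadget draws the five free words of a short form and pads it. The value is uniform, and given the value the short form is uniform.
\item A \emph{constant} gadget pads a fixed short form. A \emph{copy} gadget keeps its incoming pair.
\item An \emph{addition} or \emph{multiplication} gadget converts each incoming pair $(L,R)$ to the short form $\bigl((L_1,L_2,1),(R_1,R_2,\sum_{i\ge3}L_iR_i)\bigr)$. It then concatenates, or respectively tensors, the two left vectors and the two right vectors, and pads the result.
\item An \emph{output} gadget computes $\ip LR$.
\end{itemize}
Every padded pair lies in $V\times V$, because both vectors contain a $1$. A gadget sends an independent refresh of its result along each outgoing wire. Each wire is then replaced by a chain of $m$ further refreshes. Apart from the choice of $m$ and $n$, this completes the program.

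\subsubsection*{Weights}
For each matrix $M$, average the weight of the instructions that generate it, conditioned on $M$, and multiply by twice the density of $M$. This gives a factor that depends only on $M$ and lies in $[1,4e^{O(\lambda)}]$. With these factors, and up to an overall constant, we may treat all matrices as \emph{exactly uniform}.

There is then a number $K\ge2$, with $K=e^{O(1+\lambda)}$, such that every gadget has weight in $[1,K]$ and every refresh has weight $g(M,L)h(M,R)$ with $1\le g,h\le\sqrt K$. Set
\[ m=2\lceil Kw\rceil,\qquad \nu=q^{-1/1000}. \]
If $w\ge c(1+\lambda)$ for a large enough $c$, then $K,m\le1/\nu$, and $\nu$ is smaller than any absolute constant that we need.

A weighted refresh acts on functions $F:V\times V\to\mathbb R$ through the \emph{refresh operator}
\[ (TF)(L,R)=\E_M\bigl[g(M,L)\,h(M,R)\,F(M\cdot(L,R))\bigr]. \]
By transitivity, on each $\Omega_y$ this operator has a kernel with values in $[1,K]$ relative to the uniform distribution. Substituting $M^{-1}$ for $M$ shows that its adjoint is also a refresh operator.

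Let $\|F\|_\otimes$ be the least value of $\sum_j|c_j|$ over all representations $F(L,R)=\sum_jc_ju_j(L)v_j(R)$ with $|u_j|,|v_j|\le1$. A function of small norm cannot detect the inner product. The difficulty is that a chain must be long in order to decouple its two ends, while the norm can grow by a factor of $K$ at each step. The next lemma shows that, up to a small relative error, this growth does not occur. It is the reason that words of $O(1+\lambda)$ bits suffice.

\begin{lemma}\label{lem:chain}
Let $T_1,\dots,T_m$ be refresh operators. There are a positive multiple $f$ of $T_m\cdots T_1 1$ and a function $G$ such that, everywhere on $V\times V$,
\[ |G-f|\le\nu f,\qquad f\ge1/(2K),\qquad \|G\|_\otimes\le\nu^{-40}, \]
and the mean of $f$ on every $\Omega_y$ is $1+O(\nu)$.
\end{lemma}

From this we obtain the required description of the leakage. The \emph{local values} of a gate are its own value and those of its at most two predecessors.

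\begin{lemma}\label{lem:inner}
Fix a weight $W$ as in \eqref{eq:weight} and an output $o$. Give each gate $v$ of the shared circuit an independent uniform seed $\zeta_v\in[0,1]$. There are a constant $Z_0>0$ and functions $Y_j$ with $|Y_j|=O(\nu)$, one for each gate and each wire of the shared circuit, such that
\[ \E[W\mid\mathbf y]=Z_0\,\E_\zeta\prod_j(1+Y_j) \]
for every list $\mathbf y$ of values that the shared circuit can take with output $o$. For a gate, $Y_j$ depends only on its local values. For a wire, $Y_j$ depends only on the local values and seeds of its two ends.
\end{lemma}
Lemmas~\ref{lem:chain} and~\ref{lem:inner} are proved in the appendix.

\subsection{Putting it all together}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Refreshing preserves inner products, every gadget computes the correct value, and random gadgets produce exactly uniform values. With Lemma~\ref{lem:outer}, this proves the first conclusion.

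For the second, fix $o$ and $t$, and let $W$ be as in \eqref{eq:weight}. Up to a constant that does not depend on $d$, the probability $\Pr[t\mid d,o]$ is an average of $Z(\tau)=\E[W\mid\tau]$ over executions with output $o$. It suffices to show that $Z(\tau)\le e^\gamma Z(\tau')$ for any two such executions.

By Lemma~\ref{lem:inner}, $Z(\tau)=Z_0\,\E[\prod_j(1+Y_j)\mid\tau]$, with $N=O(swn^2)$ factors. Join two factors if they share a seed or one of the independent variables of Lemma~\ref{lem:outer}(1). This is a dependency graph of degree $O(1)$. Take $n=12k$. Each factor involves at most six gate values, so by Lemma~\ref{lem:outer}(2) a product of fewer than $k$ factors has the same expectation under $\tau$ and $\tau'$. Lemma~\ref{lem:moments} gives
\[ |\ln Z(\tau)-\ln Z(\tau')|\le4N\cdot O(\nu)^k=O\bigl(swk^2\,2^{-wk/2000}\bigr). \]
This is at most $\gamma$ for some $k=O(1+\log(s/\gamma)/w)$. The program has $O(Nm)=O(Ks(wk)^2)$ instructions, as claimed.

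For small $\lambda$, take $w=1$ and use the shared circuit itself as the program. Put $Y_j=g_j(v_j)-1$, so that $|Y_j|\le e^\lambda-1\le\rho_0/2$. The same argument gives the bound $4N2^{-k}$, and $k=O(\log(s/\gamma))$ suffices.
\end{proof}

\section{Application to the Exponential Mechanism}
The probabilities of Mechanism~\ref{mech:exp} need not be dyadic, so it may have no exact circuit. It is, however, a mixture of private circuits whose index can be drawn before the data are touched. Making the work of a sampler independent of the data is also the approach of \cite{AR,BDNT}.

\begin{corollary}
Let $w\ge c(1+\lambda)$ and $0<\gamma<1$, and let the utility function of Mechanism~\ref{mech:exp} be given by a circuit. One can draw a public program and encoding, independently of the database, such that on encoded data:
\begin{enumerate}
\item the output, averaged over the choice of program, has exactly the distribution of Mechanism~\ref{mech:exp};
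\item the program, the output and the trace of any $\lambda$-observer are jointly $(2\eta\ln2+\gamma)$-DP.
\end{enumerate}
The expected number of instructions is $e^{O(\lambda)}$ times a polynomial in $w$, $|O|$, $u_{\max}$, $\log(1/\gamma)$, the size of the utility circuit and the bit length of $2^{-\eta}$.
\end{corollary}
\begin{proof}
Let $p$ be the output distribution on $d$. Its entries are at least $p_{\min}=2^{-\eta u_{\max}}/|O|$. Choose the least integer $h$ with $3\cdot2^{-h}\le\gamma p_{\min}/8$. Obtain $p^{(i)}$ by rounding the cumulative sums of $p$ down to multiples of $2^{-h-i}$, and for $i\ge1$ set
\[ r_i=(2^i-1)\,p^{(i)}-(2^i-2)\,p^{(i-1)}. \]
The entries of $r_i$ sum to $1$ and differ from those of $p$ by at most $3\cdot2^{-h}$. Thus $r_i$ is a distribution within a factor $e^{\gamma/4}$ of $p$, and it defines a $(2\eta\ln2+\gamma/2)$-DP mechanism. A circuit of size polynomial in $i$ and the other parameters samples it exactly from $h+i$ coins.

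By telescoping, $\sum_{i\le I}2^{-i}r_i=(1-2^{-I})p^{(I)}$, which tends to $p$. Draw $i$ publicly with probability $2^{-i}$, compile the $i$th circuit with parameter $\gamma/2$, and apply Corollary~\ref{cor:dp}.
\end{proof}

\section{Discussion and future work}
For encoded inputs, we have shown that a finite bound on the privacy loss of each instruction can be turned into an arbitrarily small bound for the whole computation, with no change in the output distribution and no $\delta$. This is a feasibility result. The constants are large, and we have not implemented the compiler.

The model also has limits. Stored words leak only when an instruction uses them. A channel sees one instruction at a time, so hardware state carried between instructions is not covered. Neither is Gaussian jitter, whose likelihood ratios are unbounded.

Three quantitative questions remain. We do not know whether the factor $e^{O(\lambda)}$ in the overhead is necessary. We have not proved that the word size must grow with $\lambda$. Finally, for a fixed circuit there is a gap between the $\log(1/\gamma)$ of Proposition~\ref{prop:lower} and the $\log^2(1/\gamma)$ of Theorem~\ref{thm:main}.

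\appendix
\section{Additional Proofs}

\subsection{From moments to likelihood ratios}
\begin{proof}[Proof of Lemma~\ref{lem:moments}]
Fix a complex $z$ with $|z|\le\rho_0/\rho$, and let $Z(S)=\E\prod_{j\in S}(1+zY_j)$. We show by induction on $|S|$ that $|Z(S)|\ge|Z(S\setminus\{i\})|/2$ for all $i\in S$.

Expand the product, and group the subsets that contain $i$ by the connected component $U$ of $i$. Write $U^+$ for $U$ together with its neighbors. Independence gives
\[ Z(S)=Z(S\setminus\{i\})+\sum_{\substack{i\in U\subseteq S\\ U\text{ connected}}}z^{|U|}\,\E\Bigl[\prod_{j\in U}Y_j\Bigr]Z(S\setminus U^+). \]
By induction, $|Z(S\setminus U^+)|\le2^{(\Delta+1)|U|}|Z(S\setminus\{i\})|$. At most $\Delta^{2a}$ connected sets of size $a$ contain $i$, since each is covered by a walk around a spanning tree. The sum therefore has modulus at most $\sum_{a\ge1}3^{-a}|Z(S\setminus\{i\})|=|Z(S\setminus\{i\})|/2$. This completes the induction.

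Since $Z(\emptyset)=1$, the polynomial $P(z)=Z([N])$ has no zero in the disc. Write $P(z)=\prod_i(1-x_iz)$, with at most $N$ factors and $|x_i|\le\rho/\rho_0\le1/2$. Then
\[ \ln P(1)=-\sum_{a\ge1}\frac1a\sum_ix_i^a. \]
By Newton's identities, the terms with $a<k$ are determined by the coefficients of $P$ of degree less than $k$. These coefficients agree for the two families. For each family, the remaining terms sum to at most $2N(\rho/\rho_0)^k$ in modulus.
\end{proof}

\subsection{Local secret sharing}
\begin{proof}[Proof of Lemma~\ref{lem:outer}]
\emph{Correctness.} Only multiplication needs an argument. On each edge of the grid put $\omega=A_p\,\partial B$, where $p$ is the left or lower end of the edge. Expanding shows that the sum of $\omega$ around a cell is
\[ \partial A_{\rm bottom}\,\partial B_{\rm right}+\partial A_{\rm left}\,\partial B_{\rm top}. \]
By \eqref{eq:cell}, $\theta+\omega$ sums to zero around every cell. Hence there is a unique function $C$ on the grid with $C_{00}=0$ and
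\begin{equation}\label{eq:theta}
\theta=\omega+\partial C.
\end{equation}
We have $\partial B=0$ on the bottom and top boundaries, $A=0$ on the left boundary, and $A=a$ on the right boundary. It follows that
\begin{equation}\label{eq:boundary}
C_{i0}=0,\qquad C_{0j}=0,\qquad C_{nj}=aB_{nj},
\end{equation}
and that $C_{0n},\dots,C_{nn}$ are the potentials of the outgoing sharing. Its sum is $C_{nn}=ab$.

\emph{Locality.} Condition on $\tau$. Call the following variables \emph{free}: potentials $1,\dots,n-1$ of every input sharing, every random sharing and every result of a resharing, and the values $C_{ij}$ with $0<i<n$ and $j\ge1$. Those of input and random sharings are independent and uniform. Each of the others is a fresh mask plus a function of earlier variables; for $C_{ij}$ this is \eqref{eq:theta} on the vertical edge below $(i,j)$. So all free variables are independent and uniform.

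Let cell $(i,j)$ be the cell with upper right corner $(i,j)$. Every gate within a multiplication computes a function of $\partial A$, $\partial B$ and $\theta$ on the sides of one cell $(i,j)$, and hence of $A,B,C$ at its corners. Give that gate the \emph{indices} $i$ and $j$. Every other gate handles share $i$, mask $i$ or partial sum $i$ for some $i$, and depends only on potentials $i-1$ and $i$ of at most three sharings. Give it the index $i$. Copy gates inherit their indices. Since the plain circuit has bounded fan-out, the first claim follows.

\emph{Small sets.} Given fewer than $n/2$ gates, choose $k\in[n]$ that is not an index of any of them. We map the potentials for $\tau$ to potentials for $\tau'$. If a plain value is $a$ in $\tau$ and $a'$ in $\tau'$, add $a+a'$ to potentials $k,\dots,n$ of its sharing. Within a multiplication, put
\begin{align*}
A'_{ij}&=A_{ij}+\mathbf 1[i\ge k](a+a'),\\
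B'_{ij}&=B_{ij}+\mathbf 1[j\ge k](b+b'),\\
C'_{ij}&=C_{ij}+\mathbf 1[i\ge k](aB_{ij}+a'B'_{ij}).
\end{align*}
These satisfy \eqref{eq:boundary} for $a',b'$. On the top boundary they add $ab+a'b'$ to potentials $k,\dots,n$, in agreement with the rule for the outgoing sharing. The map is triangular on the free variables, so it preserves their uniform distribution.

It remains to check that a gate without index $k$ keeps its value. Shares other than share $k$ are unchanged. A mask of an addition is the sum of three corresponding potentials, whose shifts cancel. Constants and output partial sums are not shifted, because $\tau$ and $\tau'$ agree on their values. On a cell $(i,j)$ with $i,j\ne k$, both indicators are constant on the corners, so $\partial A$ and $\partial B$ are unchanged. If $i<k$, then $\omega$ and $\partial C$ are unchanged as well. If $i>k$, each changes by $(a+a')\partial B$. In both cases $\theta$ is unchanged by \eqref{eq:theta}.
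\end{proof}

\subsection{Chains of refreshes}
\begin{lemma}\label{lem:orbit}
Let $k\in\{1,2\}$. The group $\GL_{10}(\F)$ acts transitively on the tuples $(L^1,\dots,L^k,R^1,\dots,R^k)$ in which the $L^i$ are linearly independent, the $R^j$ are linearly independent, and the products $\ip{L^i}{R^j}$ have prescribed values.
\end{lemma}
\begin{proof}
The map $\pi(x)=(\ip x{R^j})_j$ is onto $\F^k$, and the vectors $\pi(L^i)$ are prescribed. Fix a basis for a complement of their span. Extend $L^1,\dots,L^k$ first by preimages of this basis, and then by vectors in $\ker\pi$, to a basis of $\F^{10}$. The values of $\pi$ on the resulting basis are the same for every tuple. So the matrix taking the basis of one tuple to that of another takes the first tuple to the second.
\end{proof}

Give $V$ the uniform distribution. For $F:V\times V\to\mathbb R$ and $Q=(L^1,L^2,R^1,R^2)$, write
\[ F^\square(Q)=\prod_{i,j\in\{1,2\}}F(L^i,R^j),\qquad \|F\|_\square=\bigl(\E_QF^\square(Q)\bigr)^{1/4}. \]
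This is the $\ell_4$ norm of the singular values of $F$, viewed as a kernel on $L^2(V)$. In particular, if $|u|,|v|\le1$, then $|\E[F(L,R)u(L)v(R)]|\le\|F\|_\square$, and multiplying $F$ by $u(L)v(R)$ does not increase the norm. Note also that $\|F\|_\infty\le\|F\|_\otimes$.

Let $\mu_y$ be the density on $V\times V$ of the uniform distribution on $\Omega_y$. Then $\mu_y\le2q$, and $\E_R\,\mu_y(L,R)=1$ for every $L$. For linearly independent $L,L'$, counting solutions gives $\E_R[\mu_y(L,R)\mu_y(L',R)]=1+O(q^{-8})$. Dependent pairs have probability at most $q^{-9}$, and for them this expectation is at most $2q$. Hence $\|\mu_y-1\|_\square^4=O(q^{-7})$, and so
\begin{equation}\label{eq:slice}
\|(\mu_y-1)F\|_\square=O(\|F\|_\otimes/q).
\end{equation}
In particular, the means of $F$ on any two of the sets $\Omega_y$ differ by $O(\|F\|_\otimes/q)$.

\begin{lemma}\label{lem:smooth}
For every refresh operator $T$, every function $F$ and every $y$,
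\[ \|TF\|_{L^2(\Omega_y)}=O\Bigl(K\bigl(\|F\|_\square+q^{-1/8}\|F\|_\otimes\bigr)\Bigr). \]
\end{lemma}
\begin{proof}
Write $F_M(X)=F(M\cdot X)$. Expand the square using two independent matrices $M,M'$. Once these are fixed, the weights form a function of $L$ times a function of $R$, each bounded by $K$. By Jensen's inequality,
\[ \|TF\|_{L^2(\Omega_y)}^2\le K^2\,\E_{M,M'}\|\mu_yF_MF_{M'}\|_\square\le K^2J^{1/4}, \]
where
\[ J=\E_{M,M'}\|\mu_yF_MF_{M'}\|_\square^4=\E_Q\Bigl[\mu_y^\square(Q)\bigl(\E_MF^\square(M\cdot Q)\bigr)^2\Bigr]. \]

The measure with density $\mu_y^\square$ has total mass $\|\mu_y\|_\square^4=1+O(1/q)$. Tuples whose left or right vectors are dependent have mass at most $(2q)^4\cdot2q^{-9}=O(1/q)$. By Lemma~\ref{lem:orbit}, the other tuples in its support form a single orbit, on which $\mu_y^\square$ is constant. Let $\kappa=1+O(1/q)$ be the mass of this orbit, and let $a$ be the average of $F^\square$ over it. Then
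\[ J=\kappa a^2+O(\|F\|_\infty^8/q),\qquad \|\mu_yF\|_\square^4=\kappa a+O(\|F\|_\infty^4/q). \]
Thus $J=O(\|\mu_yF\|_\square^8+\|F\|_\infty^8/q)$, and \eqref{eq:slice} completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
We use a spectral form of weak regularity \cite{FK}. Suppose that $|H|\le1$ and $0<\xi<1$. Take a singular value decomposition $H=\sum_j\sigma_ju_j(L)v_j(R)$, and let $S$ be the sum of the terms with $\sigma_j>\xi^2$. Since $\sum_j\sigma_j^2\le1$, there are at most $\xi^{-4}$ such terms. The singular vector equations give $\|u_j\|_\infty,\|v_j\|_\infty\le1/\sigma_j$. Hence
\begin{equation}\label{eq:svd}
\|H-S\|_\square\le\xi,\qquad\|S\|_\otimes\le\xi^{-6}.
\end{equation}

Let $f_i$ be $T_i\cdots T_11$, scaled to have mean $1$ on $\Omega_0$. For even $i\le m$ we construct $G_i$ with
\[ \|G_i\|_\otimes\le\nu^{-40},\qquad|G_i-f_i|\le i\nu^2f_i, \]
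starting from $G_0=1$. Recall that $i\nu^2\le\nu$.

Suppose that $G_i$ exists. By \eqref{eq:slice}, the mean of $f_i$ on every $\Omega_y$ is $1+O(\nu)$, and so lies in $[1/2,2]$. Since the kernels lie in $[1,K]$, two values of $f_i$ on the same $\Omega_y$ differ by a factor of at most $K$. Therefore $1/(2K)\le f_i\le2K$ and $|G_i|\le4K$. For $i=m$ these facts prove the lemma.

For $i<m$, apply \eqref{eq:svd} to $G_i/(4K)$ with $\xi=\nu^6$, and scale back. This gives $S$ with
\[ \|S\|_\otimes\le4K\nu^{-36},\qquad\|G_i-S\|_\square\le4K\nu^6,\qquad\|G_i-S\|_\otimes\le2\nu^{-40}. \]
As $q^{-1/8}=\nu^{125}$, Lemma~\ref{lem:smooth} gives $\|T_{i+1}(G_i-S)\|_{L^2(\Omega_y)}=O(K^2\nu^6)$ for every $y$. Put $U=T_{i+2}T_{i+1}$. The kernel bound for $T_{i+2}$ yields
\[ \|U(G_i-S)\|_\infty=O(K^3\nu^6)\le\nu^2/2. \]
We have $Uf_i\ge1/2$ everywhere. Since $U$ is a positive operator, we also have $|UG_i-Uf_i|\le i\nu^2Uf_i$. Together these give $|US-Uf_i|\le(i+1)\nu^2Uf_i$.

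A refresh operator maps a product $u(L)v(R)$ to an average of such products, and increases $\|\cdot\|_\otimes$ by a factor of at most $K$. So $\|US\|_\otimes\le4K^3\nu^{-36}\le\nu^{-40}$. Finally, $f_{i+2}=Uf_i/z$, where $z\ge1$ is the mean of $Uf_i$ on $\Omega_0$. Take $G_{i+2}=US/z$.
\end{proof}

\subsection{Factoring the weight}
The arithmetic gadgets combine $R$ with the last eight coordinates of $L$. We first check that keeping two coordinates apart from $R$ is enough.

\begin{lemma}\label{lem:disc}
Write $L=(\ell,L^*)$ with $\ell\in\F^2$, and let $|u|,|v|\le1$. If $(L,R)$ is uniform on $\Omega_y$, then $\E[u(L)v(L^*,R)]$ is within $O(q^{-1/2})$ of a number that does not depend on $y$. The same holds for a uniform short form of $y$.
\end{lemma}
\begin{proof}
Up to statistical distance $O(1/q)$, we may draw a uniform nonzero $L^*$, then a uniform $\ell$, and then a uniform $R\in\F^{10}$ subject to $\ip LR=y$. Fix $L^*$. For an unconstrained uniform $R$, put
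\[ I_\ell(R)=q\,\mathbf 1[\ip{(\ell,L^*)}R=y]-1. \]
These $q^2$ variables have mean zero and variance less than $q$. They are pairwise independent, because any two of the vectors $(\ell,L^*)$ are linearly independent. The constraint changes the expectation by $\E_{\ell,R}[uvI_\ell]$. By Cauchy--Schwarz, this has absolute value at most
\[ \bigl(\E_R(\E_\ell\,uI_\ell)^2\bigr)^{1/2}\le(q/q^2)^{1/2}. \]
For a short form, use the same argument with $L^*=1$ and $R\in\F^3$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:inner}]
Condition on $\mathbf y$, and treat the matrices as uniform, as in Section~\ref{sec:inner}. For a wire $e$ carrying the value $y_e$, let $X_e$ and $X'_e$ be the pairs at the start and end of its chain. Each results from its own refresh, so all these pairs are independent and uniform on their sets $\Omega_{y_e}$. For a gadget $v$, let $\mathbf X_v$ consist of $X'_e$ for its incoming wires and $X_e$ for its outgoing wires. Each pair belongs to exactly one $\mathbf X_v$.

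Given all the pairs, the internal randomness of distinct gadgets and chains is independent. So, up to a constant factor,
\begin{equation}\label{eq:factor}
\E[W\mid\mathbf y]=\E\Bigl[\prod_vW_v(\mathbf X_v)\prod_e\Gamma_e(X_e,X'_e)\Bigr].
\end{equation}
Here $W_v$ is the expected weight of gadget $v$ given $\mathbf X_v$ and its local values, and $\Gamma_e$ is the kernel of a product of $m$ refresh operators.

\emph{Part 1: wires.} For a positive kernel $\Gamma$, let
\[ \Theta(\Gamma)=\max_{a,a',b,b'}\ln\frac{\Gamma(a,b)\Gamma(a',b')}{\Gamma(a,b')\Gamma(a',b)}. \]
Birkhoff's contraction theorem \cite{Birkhoff} gives $\Theta(\Gamma\Gamma')\le\tanh(\Theta(\Gamma)/4)\,\Theta(\Gamma')$. One refresh has $\Theta\le2\ln K$, so on each $\Omega_y$,
\[ \Theta(\Gamma_e)\le2\ln K\cdot\Bigl(\frac{K-1}{K+1}\Bigr)^{m-1}\le\nu. \]
Let $\alpha_e(X)$ and $\beta_e(X')$ be the row and column means of $\Gamma_e$ on $\Omega_y$, and let $c_e(y)$ be its overall mean. Averaging the inequalities that define $\Theta$ over $a'$ and $b'$ gives
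\[ \Gamma_e(X,X')=(1+O(\nu))\,\alpha_e(X)\beta_e(X')/c_e(y). \]

As functions on all of $V\times V$, both $\alpha_e$ and $\beta_e$ are obtained by applying $m$ refresh operators to $1$. Let $\bar\alpha_e$ and $\bar\beta_e$ be their multiples from Lemma~\ref{lem:chain}. That lemma also shows that $c_e(y)$, which is the mean of $\alpha_e$ on $\Omega_y$, equals $(1+O(\nu))c_e(0)$. Hence
\begin{equation}\label{eq:wire}
\Gamma_e(X,X')=z_e\,\bar\alpha_e(X)\bar\beta_e(X')\bigl(1+Y_e(X,X')\bigr),\qquad|Y_e|=O(\nu),
\end{equation}
where $z_e>0$ does not depend on $y$.

\emph{Part 2: gadgets.} Define
\[ \phi_v=\E\Bigl[W_v(\mathbf X_v)\prod_{e\text{ into }v}\bar\beta_e(X'_e)\prod_{e\text{ out of }v}\bar\alpha_e(X_e)\Bigr]. \]
This is a function of the local values of $v$. We claim that $\phi_v=z_v(1+Y_v)$, with $z_v>0$ constant and $|Y_v|=O(\nu)$. For constant and output gadgets there is nothing to prove, because their local values are fixed by the circuit and by $o$.

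Any other gadget has at most four wires, so $\phi_v\ge(2K)^{-4}$. Replace each $\bar\alpha_e$ and $\bar\beta_e$ by its approximation from Lemma~\ref{lem:chain}. All factors are positive, so this changes $\phi_v$ by a factor $1+O(\nu)$. Expand the approximations into products of a left and a right function. The coefficients have total absolute value at most $\nu^{-160}$.

Now undo the conditioning in $W_v$. The expectation is then over the gadget's matrices and its incoming pairs, or its short form if it is an input or random gadget. Fix the matrices. Each remaining instruction depends either on the left vectors alone, or on the right vectors and the parts $L^*$ alone. The outgoing left vectors are of the first kind, and the outgoing right vectors are of the second. So, as a function of any one incoming pair or short form, each term of the expansion has the form $K\,u(L)v(L^*,R)$ with $|u|,|v|\le1$.

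Apply Lemma~\ref{lem:disc} to the independent incoming pairs one at a time, or to the short form. The expanded expression varies with the local values by $O(K\nu^{-160}q^{-1/2})=O(\nu^{339})$. This is less than $\nu(2K)^{-4}$, which proves the claim.

\emph{Part 3: the product.} Substitute \eqref{eq:wire} into \eqref{eq:factor}. Give each $\mathbf X_v$ the distribution whose density is the integrand of $\phi_v$ divided by $\phi_v$. Under these distributions the $\mathbf X_v$ remain independent, and \eqref{eq:factor} becomes a constant multiple of
\[ \prod_v(1+Y_v)\cdot\E\prod_e\bigl(1+Y_e(X_e,X'_e)\bigr). \]
The distribution of $\mathbf X_v$ depends only on the local values of $v$, so we can generate it as a fixed function of those values and the seed $\zeta_v$. This is the required form.
\end{proof}

\end{document}
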